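# EXTREME AND INTERMEDIATE ORDER REGRESSION QUANTILES UNDER UNRESTRICTED HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=M(X)$, where the random curve $M$ is independent of $X\in[0,1]^d$ and lies in a Hölder ball of order $s\ge2$. The curves may cross and may depend on infinitely many unobservables. Suppose that the density of $X$ is bounded above and below, and that the conditional density of $Y$ at height $t$ above its lower endpoint is within a large constant factor of $t^{\gamma-1}$, with $\gamma\ge1$. We show that the minimax $L^1$ rate for the endpoint function is $n^{-s/\{2\gamma(s-1)+d\}}$ when $2\gamma$ is an integer below $d$, and $n^{-2/(2\gamma+d)}$ when $2\gamma\ge d$. The minimax rate for its gradient is the square root of this rate. An intermediate order regression quantile attains both without knowledge of $\gamma$. In the same cases, we determine exactly which tail quantiles can be estimated with vanishing relative error. For the remaining values of $\gamma$, we give upper and lower bounds.

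## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) at levels near zero describe the lower tail of a conditional distribution and, in the limit, its boundary $\theta_0(x)$. Ichimura, Otsu and Altonji (hereafter IOA) analyze the local and global polynomial estimators of Chaudhuri (1991a, b) at intermediate order, where the level $\alpha_n$ vanishes but the number of tail observations per window diverges. They assume that the conditional quantile function is smooth. Their example is the location model $Y=\theta_0(X)+\sigma U$, in which all individuals have parallel response curves.

Nonseparable models, such as those of Hoderlein and Mammen (2007) and Altonji, Ichimura and Otsu (2012), allow heterogeneity of arbitrary dimension. Response curves then cross, and their smoothness does not pass to the quantiles. The boundary is a lower envelope of curves, and it can have kinks even when every curve is linear. This paper asks how well the boundary and its derivatives can be estimated, and how far into the tail one can go, when only the individual curves are smooth.

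Suppose that the curves have Hölder smoothness $s\ge2$, the design density is bounded above and below, and the conditional density at height $t$ above the boundary is of exact order $t^{\gamma-1}$, with $\gamma\ge1$. We construct an estimator of $\theta_0$ whose $L^1$ risk is at most of order

$$
\epsilon_n=\begin{cases}n^{-s/\{2\gamma(s-1)+d\}},&2\gamma<d,\\ n^{-2/(2\gamma+d)},&2\gamma\ge d,\end{cases}\tag{1.1}
$$

and an estimator of $\nabla\theta_0$ whose risk is at most of order $\sqrt{\epsilon_n}$. Neither uses $\gamma$. Both rates are minimax, with no logarithmic gap, if $2\gamma$ is an integer, if $2\gamma\ge d$, or if $s=2$. Statistically, the boundary then behaves as if it had two derivatives in $\min(2\gamma,d)$ directions and $s$ derivatives in the others. In the leading case of a density that jumps at the boundary ($\gamma=1$), the rate for $d\ge2$ is $n^{-s/(2s+d-2)}$. This is the rate of mean regression with two fewer covariates. When $2\gamma<d$ and $s>2$, the global polynomial estimator is polynomially slower for every deterministic choice of level and bandwidth and every fixed degree.

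Earlier work on boundaries restricts the boundary itself. For an $s$-smooth boundary, the familiar rate is $n^{-s/(\gamma s+d)}$; see Härdle, Park and Tsybakov (1995), Chernozhukov (1998), Hall and Van Keilegom (2009), and Jirak, Meister and Reiß (2014) for various cases. For convex boundaries with $\gamma=1$, Korostelev, Simar and Tsybakov (1995) obtain $n^{-2/(d+2)}$. The first line of (1.1) lies between these two types of rate. Dombry, Modeste and Pic (2023) and Tang and Yang (2025) derive minimax rates for conditional distributions that vary regularly with $x$. Holzmann and Meister (2020) and Lim, Ye and Han (2025) allow crossing lines, but estimate the distribution of their coefficients. To our knowledge, minimax rates for the boundary generated by a population of smooth curves have not been obtained before.

The upper bound comes from a new entropy estimate for lower envelopes. Its proof combines the random sampling of envelopes, in the spirit of Clarkson and Shor (1989), with the coding of smooth functions due to Kolmogorov and Tikhomirov (1959). For the lower bound, the difficulty is that a smooth curve cannot be changed only where it touches the boundary. We hide the change elsewhere by matching moments, a device familiar from Lepski, Nemirovski and Spokoiny (1999).

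Section 2 defines the model and the estimators, and Section 3 states the results. The Appendix gives the proofs.

## 2. Setup and estimators

Let $\mathbb C=[0,1]^d$, $s\ge2$, and $p=\lceil s\rceil-1$. Let $\mathcal H$ be the set of functions $m$ on $\mathbb C$ such that

$$
|D^um|\le1\ \text{ for }|u|\le p,\qquad |D^um(x)-D^um(y)|\le|x-y|^{s-p}\ \text{ for }|u|=p.
$$

Any other known radius is handled by rescaling the response. We observe $n$ independent copies of $(Y,X)$, where $Y=M(X)$ and $M$ is an unobserved random element of $\mathcal H$, independent of $X$.

Write $F(y|x)=\Pr\{M(x)\le y\}$ and $\theta_\alpha(x)=\inf\{y:F(y|x)>\alpha\}$. If $\mathcal S\subset\mathcal H$ is the support of the law of $M$ in the sup-norm, then $\theta_0(x)=\min_{m\in\mathcal S}m(x)$. The norm $\|\cdot\|_1$ refers to Lebesgue measure on $\mathbb C$.

Like the global estimator in IOA, our estimator works on a grid of cubes. However, it may fit an envelope of many polynomials on each cube. For $m\in\mathcal H$ and a dyadic cube $Q$ with center $x_Q$ and side $\rho_Q$, define the rounded Taylor polynomial

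$$
[m]_Q(x)=\sum_{|u|\le p}\rho_Q^{s-|u|}\left\lfloor\rho_Q^{|u|-s}D^um(x_Q)\right\rfloor\frac{(x-x_Q)^u}{u!}.
$$

A *fragment* is a family $([m]_Q)_{Q\in T}$, where $m\in\mathcal H$ and $T$ is a finite set of dyadic subcubes of $\mathbb C$ that contains the ancestors of its members. Its size is $|T|$.

Given a budget $H\ge1$, we define a finite sieve $\mathcal G(H)$. Choose a dyadic side $\ell$ with $\ell^{-d}\le H$. Choose integers $b_Q\ge0$, one for each dyadic cube of side $\ell$, with $\sum_Qb_Q\le H$. The sieve consists of the following functions, truncated to $[-1,1]$.

- **Type I.** Choose a list of fragments of total size at most $H$ and an integer $1\le r\le H$. For $x\in Q$, take the $r$-th smallest value at $x$ of the polynomials that the list assigns to $Q$, or 1 if there are fewer than $r$. Subtract $b_Q\ell^s$.
- **Type II.** Choose $g_0$ from a fixed smallest $\ell^2$-net, in sup-norm, of the lower envelopes of nonempty subsets of $\mathcal H$. For $x\in Q$, take $g_0(x)+b_Q\ell^2$.

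With the check function $\varrho_\alpha(v)=(\alpha-\mathbb I\{v\le0\})v$, the sieve regression quantile is

$$
\hat\theta_{\alpha,H}\in\arg\min_{g\in\mathcal G(H)}\sum_i\varrho_\alpha(Y_i-g(X_i)).\tag{2.1}
$$

To estimate the boundary, we choose the level from the data. Put $\beta=n^{-1/(4d)}$ and take the observations in the first half of the sample with $X_i\in[0,\beta^2]^d$. Let $R_n$ be the empirical $\beta$-quantile of their responses minus their smallest response. Set

$$
\hat\gamma=\max\{1,\log\beta/\log R_n\}
$$

if $R_n$ is defined and lies in $(0,1)$, and $\hat\gamma=1$ otherwise. Let $\hat\epsilon$ be (1.1) evaluated at $\hat\gamma$. The boundary estimator $\hat\theta_0$ is (2.1), computed from the second half of the sample with $\alpha=\hat\epsilon^{\hat\gamma}$ and $H=n\alpha$.

The gradient estimator $\widehat{\nabla\theta}_0$ consists of the difference quotients of $\hat\theta_0$ with step $\min(\hat\epsilon^{1/2},1/2)$. In coordinate $j$, we use the forward difference if $x_j\le1/2$ and the backward difference otherwise.

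These estimators use the value of $s$. They involve a search over a large finite set, and we make no claim of computational efficiency.

## 3. Asymptotic properties of estimators

We treat the boundary in Section 3.1 and quantiles of positive order in Section 3.2. Both use the following assumptions, with constants $\gamma\ge1$ and $\Lambda\ge1$.

**Assumption D.** *The sample is iid, and $X$ has a density on $\mathbb C$ with values in $[\Lambda^{-1},\Lambda]$.*

**Assumption M.** *$Y=M(X)$, where $M$ is independent of $X$ and takes values in $\mathcal H$.*

**Assumption F.** *For every $x\in\mathbb C$, $F(\cdot|x)$ has a density satisfying*

$$
\Lambda^{-1}t^{\gamma-1}\le f(\theta_0(x)+t\,|x)\le\Lambda t^{\gamma-1}\qquad\text{for }0<t\le\Lambda^{-1}.
$$

No continuity of either density is required. Assumption M imposes neither monotonicity in an unobservable nor a bound on the number of unobservables. Under Assumption F, the distance $\theta_\alpha-\theta_0$ is of order $\alpha^{1/\gamma}$, and the tail parameter $\phi_n$ of IOA is of order $\alpha_n^{1-1/\gamma}$.

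Let $\mathcal P$ be the class of models satisfying these assumptions. Below, $c$ and $C$ are positive constants depending only on $(d,s,\gamma,\Lambda)$, and $\Lambda_0$ is a constant depending only on $(d,s,\gamma)$.

### 3.1. Boundary and its gradient

Define

$$
\kappa_k=\frac k2+\frac{d-k}{s},\qquad \kappa=\kappa_{\min(2\gamma,d)},\qquad \underline\kappa=\kappa_{\min(\lfloor2\gamma\rfloor,d)}.
$$

Then $\epsilon_n=n^{-1/(\gamma+\kappa)}$. Put $\underline\epsilon_n=n^{-1/(\gamma+\underline\kappa)}$.

**Theorem 1** (Boundary: Minimax rates). *Let $s\ge2$ and $\gamma\ge1$. The following hold for all large $n$.*

**(i) Upper bound.**

$$
\sup_{\mathcal P}E\|\hat\theta_0-\theta_0\|_1\le C\epsilon_n,\qquad \sup_{\mathcal P}E\|\widehat{\nabla\theta}_0-\nabla\theta_0\|_1\le C\sqrt{\epsilon_n}.
$$

**(ii) Lower bound.** *If $\Lambda\ge\Lambda_0$, then, with infima over all estimators,*

$$
\inf_{T}\sup_{\mathcal P}E\|T-\theta_0\|_1\ge c\,\underline\epsilon_n,\qquad \inf_T\sup_{\mathcal P}E\|T-\nabla\theta_0\|_1\ge c\sqrt{\underline\epsilon_n}.
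$$

*The bounds match if*

$$
2\gamma\text{ is an integer},\quad\text{or}\quad2\gamma\ge d,\quad\text{or}\quad s=2.\tag{3.1}
$$

Condition (3.1) covers the tail exponents produced by nondegenerate minima. Suppose that $M(x)=m(x,U)$, where $U$ has a density bounded above and below on its support. If $m(x,\cdot)$ grows from its minimum linearly in $j$ constrained directions and quadratically in the remaining $k$ directions, then $\gamma=j+k/2$. When (3.1) fails, we do not determine the minimax exponent.

The exponent $\kappa$ has a simple explanation when $2\gamma<d$. On a typical cube of side $\rho$, a curve can touch the boundary only if it is within about $\rho^2$ of the boundary at a vertex. Such curves have probability about $\rho^{2\gamma}$. At each point, the curves within $\epsilon$ of the boundary have probability about $\epsilon^\gamma$. Hence about $(\rho^2/\epsilon)^\gamma$ curves reproduce the boundary on the cube to accuracy $\epsilon$. For $\rho=\epsilon^{1/s}$, each can be replaced by a polynomial. The total number of polynomials is $\rho^{-d}(\rho^2/\epsilon)^\gamma=\epsilon^{-\kappa}$.

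One polynomial per cube is not enough.

**Theorem 2** (Boundary: Piecewise polynomial estimators). *Let $\Lambda\ge\Lambda_0$, and partition $\mathbb C$ into equal cubes of deterministic side $\delta_n$. Suppose that on each cube, $\tilde\theta$ is a polynomial of fixed degree computed from the observations whose covariates lie within distance $\delta_n$ of the cube. Then*

$$
\sup_{\mathcal P}E\|\tilde\theta-\theta_0\|_1\ge c'n^{-2/(2\gamma+d)},
$$

*where $c'>0$ does not depend on $n$ or $\delta_n$.*

This applies to the global estimator in IOA at any quantile level. For example, let $\gamma=1$, $d=6$ and $s=4$. That estimator cannot beat $n^{-1/4}$, whereas the minimax rate is $n^{-1/3}$. The rate for a boundary that is itself $s$-smooth would be $n^{-2/5}$.

### 3.2. Tail quantiles and marginal effects

The bounded support analysis of IOA concerns estimation errors that are small relative to $\theta_{\alpha_n}-\theta_0$. The next theorem determines when such errors are attainable in our model.

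**Theorem 3** (Tail quantiles: Range of intermediate order). *Let $0<\alpha_n\to0$ and $\tau_n=\alpha_n^{1/\gamma}$.*

**(i) Intermediate order.** *If $n\alpha_n\tau_n^\kappa\to\infty$ and $H_n=(n\alpha_n\tau_n^{-\kappa})^{1/2}$, then*

$$
\sup_{\mathcal P}E\|\hat\theta_{\alpha_n,H_n}-\theta_{\alpha_n}\|_1=o(\tau_n).
$$

**(ii) Extreme order.** *Suppose that (3.1) holds and $\Lambda\ge\Lambda_0$. If $n\alpha_n\tau_n^\kappa=O(1)$, then*

$$
\inf_T\sup_{\mathcal P}E\|T-\theta_{\alpha_n}\|_1\asymp\epsilon_n.
$$

*Thus, under (3.1) and $\Lambda\ge\Lambda_0$, the minimax risk is $o(\tau_n)$ if and only if $n\alpha_n^{1+\kappa/\gamma}\to\infty$.*

For $\gamma=1$ and $d\ge2$, the condition is $n\alpha_n^{2+(d-2)/s}\to\infty$. However smooth the curves are, quantiles of order $n^{-1/2}$ cannot be estimated with uniformly vanishing relative error. For an $s$-smooth quantile function, in contrast, the requirements $\delta_n^s=o(\alpha_n)$ and $n\delta_n^d\alpha_n\to\infty$ are compatible as soon as $n\alpha_n^{1+d/s}\to\infty$. Part (i) establishes relative consistency; it does not give the exact rate above the threshold.

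Finally, the boundary gradient has a structural meaning.

**Theorem 4** (Tail quantiles: Individual marginal effects). *For every model in $\mathcal P$ and all small $\alpha>0$,*

$$
\int_{\mathbb C}\ \sup_{m\in\mathcal S:\,m(x)\le\theta_\alpha(x)}|\nabla m(x)-\nabla\theta_0(x)|\,dx+\|\nabla\theta_\alpha-\nabla\theta_0\|_1\le C\alpha^{1/(2\gamma)}.
$$

Hoderlein and Mammen (2007) show that a quantile derivative is an average of individual marginal effects. Theorem 4 shows that near the boundary these effects nearly coincide, on average over $x$. In particular, $\widehat{\nabla\theta}_0$ estimates the marginal effects of all individuals below the quantile of order $\epsilon_n^\gamma$ simultaneously, with integrated error $O(\sqrt{\epsilon_n})$ in expectation.

## Appendix A. Proofs

Throughout, $\tau=\alpha^{1/\gamma}$ is below a small constant, so $\alpha\le\tau$. Assumption F gives

$$
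F(\theta_0(x)+t|x)\le Ct^\gamma\ \ (t>0),\qquad F(\theta_0(x)+t|x)\ge ct^\gamma\ \ (0<t\le2),\tag{A.1}
$$

and, for $u>0$,

$$
c\tau\le\theta_\alpha-\theta_0\le C_0\tau,\qquad |F(\theta_\alpha(x)\pm u|x)-\alpha|\ge c\alpha\min(1,u/\tau).\tag{A.2}
$$

Members of $\mathcal H$ and their gradients are uniformly Lipschitz. Hence every $\theta_\alpha$ is Lipschitz. Moreover, there is a constant $C_*$ such that $C_*|x|^2-m(x)$ is convex for all $m\in\mathcal H$. The same convexity holds for lower envelopes, including $\theta_0$.

We first prove four lemmas. The theorems are derived from them in Section A.5.

### A.1. Geometry of the boundary

For a dyadic cube $Q$, for $t>0$, and for almost every $x$, define

$$
e_Q=\rho_Q^2+\inf_{a\text{ affine}}\sup_Q|\theta_0-a|,\qquad D(x,t)=\sup_{m\in\mathcal S:\,m(x)\le\theta_0(x)+t}|\nabla m(x)-\nabla\theta_0(x)|.
$$

**Lemma 1.**

*(i) There is a function $\Omega:\mathbb C\to[1,\infty]$ with $|\{\Omega>v\}|\le C/v$ for all $v>0$, such that, whenever $\Omega(x)<\infty$,*

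$$
|\theta_0(y)-\theta_0(x)-\nabla\theta_0(x)\cdot(y-x)|\le\Omega(x)|y-x|^2\qquad\text{for all }y\in\mathbb C.
$$

*(ii) $\int_{\mathbb C}D(x,t)\,dx\le C\sqrt t$.*

*(iii) $\Pr\{\min_Q(M-\theta_0)\le t\}\le C(t+e_Q)^\gamma$.*

*Proof.* (i) Extend $\vartheta=C_*|x|^2-\theta_0$ to a convex Lipschitz function on $\mathbb R^d$. Its distributional Laplacian $\nu$ is a nonnegative measure with $\nu(B(0,4\sqrt d))\le C$. Put

$$
\nu^*(x)=\sup_{0<u\le2\sqrt d}u^{-d}\nu(B(x,u)).
$$

The Hardy–Littlewood maximal inequality gives $|\{x\in\mathbb C:\nu^*(x)>v\}|\le C/v$.

Let $x$ be a point of differentiability, and let $w\ge0$ be $\vartheta$ minus its tangent plane at $x$. By Green's formula, the mean of $w$ on the sphere of radius $u\le2\sqrt d$ around $x$ equals

$$
c_d\int_0^uv^{1-d}\nu(B(x,v))\,dv\le C\nu^*(x)u^2.
$$

By convexity, $w(y)$ is at most its mean on $B(y,|y-x|)$. That mean is at most $2^d$ times its mean on $B(x,2|y-x|)$. Thus $\Omega=C(1+\nu^*)$ works, with $\Omega=\infty$ on the null set where $\vartheta$ is not differentiable.

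(ii) We adapt the argument of Glaeser (1963). Let $x$ be at distance at least $\sqrt t$ from the boundary of $\mathbb C$. Let $w=m-\theta_0\ge0$, where $m\in\mathcal S$ and $w(x)\le t$. Moving a distance $h=\sqrt{t/\Omega(x)}$ against the gradient gives

$$
0\le t-h|\nabla w(x)|+C\Omega(x)h^2.
$$

So $D(x,t)\le C\sqrt{t\Omega(x)}$, and $\int\sqrt\Omega\le C$ by (i). The remaining points have measure at most $C\sqrt t$, and $D\le C$ there.

(iii) On $Q$, the function $M-\theta_0$ is within $Ce_Q$ of an affine function, which attains its minimum at a vertex. The event therefore implies $M-\theta_0\le t+Ce_Q$ at one of the $2^d$ vertices. Apply (A.1) at each vertex. ∎

### A.2. Approximation by the sieve

For a function $g$, define

$$
\mathcal E_\alpha(g)=\int_{\mathbb C}\left\{\frac{|g-\theta_\alpha|}{\tau}+\left(\frac{g-\theta_\alpha}{\tau}\right)_+^{\gamma+1}\right\}dx.
$$

**Lemma 2.** *We have $\log|\mathcal G(H)|\le CH$. For every $\eta>0$, there are constants $C_\eta,\tau_\eta>0$ such that, if $\tau\le\tau_\eta$ and $H\ge C_\eta\tau^{-\kappa}$, then every model in $\mathcal P$ admits $g^*\in\mathcal G(H)$ with $\mathcal E_\alpha(g^*)\le\eta$.*

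*Proof.* Below, $r$ is a large integer depending on $\eta$. The constants $c$ and $C$ do not depend on $r$.

**Step 1: Cardinality.** Taylor's theorem gives

$$
|D^u(m-[m]_Q)|\le C\rho_Q^{s-|u|}\quad\text{on }Q,\qquad|u|\le p.\tag{A.3}
$$

There are at most $C$ possible polynomials at the root. By (A.3), the polynomial on a cube leaves at most $C$ possibilities for the polynomial on each child. Traverse the tree of a fragment, recording at each node this choice and the set of children present. This gives a prefix-free code with at most $C|T|$ bits. So there are at most $e^{CH}$ admissible lists.

Bronshtein (1976) shows that uniformly bounded, uniformly Lipschitz convex functions on $\mathbb C$ have sup-norm $\delta$-nets of log-cardinality at most $C\delta^{-d/2}$. So there are at most $e^{C\ell^{-d}}\le e^{CH}$ choices of $g_0$. The choices of $\ell$, $r$ and $(b_Q)$ contribute another factor $e^{CH}$.

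**Step 2: The case $\kappa=d/2$.** We first show that

$$
\|\nabla\theta_\alpha-\nabla\theta_0\|_1\le C\sqrt\tau.\tag{A.4}
$$

By (A.2), $\theta_\alpha-\theta_0$ is the pointwise $\alpha$-quantile of $\bar w=\min(M-\theta_0,2C_0\tau)$. Fix $x$ with $\Omega(x)<\infty$. As $y\to x$, uniformly over $M\in\mathcal S$,

$$
|\bar w(y)-\bar w(x)|\le\{D(x,3C_0\tau)+o(1)\}|y-x|.
$$

Indeed, curves with $M(x)-\theta_0(x)>3C_0\tau$ are truncated at both points, and Lemma 1 (i) applies to the others. The quantile inherits this bound, so Lemma 1 (ii) gives (A.4).

Take a dyadic $\ell\asymp\sqrt\tau/r$. Choose $g_0$ within $\ell^2$ of $\theta_0$. Let $b_Q\ell^2$ be the mean of $\theta_\alpha-\theta_0$ on $Q$, rounded down to a multiple of $\ell^2$. By Poincaré's inequality and (A.4), the resulting Type II function has $L^1$ error at most $C\tau/r$. Its sup-norm error is at most $C\tau$. Hence $\mathcal E_\alpha\le C/r$. A budget of $Cr^2\ell^{-d}\le Cr^{d+2}\tau^{-d/2}$ suffices.

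**Step 3: A random envelope.** It remains to treat $s>2$ and $2\gamma<d$. Take a dyadic $\ell$ with $\ell^s\asymp\tau/r$, and call the dyadic cubes of side $\ell$ *leaves*. For every dyadic cube, put

$$
\Omega_Q=\max_{P\supseteq Q}e_P/\rho_P^2\ge1,
$$

where $P$ ranges over dyadic cubes. Since $e_Q\le e_P$ for $Q\subseteq P$, we have

$$
\Omega_P\le\Omega_Q,\qquad\rho_Q^2\Omega_Q\le\rho_P^2\Omega_P\qquad(Q\subseteq P).\tag{A.5}
$$

Lemma 1 (i) gives $\Omega_Q\le C\Omega(x)$ for all $x\in Q$.

Let $a=\gamma/(1+\gamma)$ and $a'=(1+a)/2$, so that $a<a'<1$. Call $Q$ *good* if $\Omega_Q\le r$, and *bad* otherwise. Define

$$
w_Q=\begin{cases}1,&Q\text{ good},\\ \Omega_Q^a,&Q\text{ bad},\end{cases}\qquad N_Q=r\lceil(\tau w_Q)^{-\gamma}\rceil.
$$

Draw independent copies $M_1,M_2,\ldots$ of $M$. Attach index $i$ to the leaf $Q$ if

$$
i\le N_Q\quad\text{and}\quad\min_Q(M_i-\theta_0)\le\ell^2\Omega_Q.
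$$

For each index that is attached somewhere, form the fragment of $M_i$ on its leaves and their ancestors. Put $b_Q=0$ on good leaves and $b_Q=\lceil\tau\Omega_Q^{a'}/\ell^s\rceil$ on bad leaves. Together with $r$, these choices define a random Type I function $g$.

**Step 4: Expected error.** For $x$ in a leaf $Q$, let $g_1(x)$ be the $r$-th smallest of $M_1(x),\ldots,M_{N_Q}(x)$. If $u\tau w_Q\le2$, the number of these values at or below $\theta_0(x)+u\tau w_Q$ is binomial with mean at least $cru^\gamma$. Since $g_1-\theta_0\le2$, Chernoff's inequality gives

$$
\Pr\{g_1(x)-\theta_0(x)>u\tau w_Q\}\le Ce^{-cu}\qquad\text{for all }u>0.\tag{A.6}
$$

If $g_1(x)\le\theta_0(x)+\ell^2\Omega_Q$, then the $r$ lowest curves at $x$ are all attached to $Q$. By (A.3), $g(x)$ is then within $C\ell^s$ of the truncation of $g_1(x)-b_Q\ell^s$. By (A.6), the complementary event has probability at most $Ce^{-c\ell^2/\tau}$. Since $s>2$, this is smaller than every power of $\tau$ for fixed $r$. Truncation cannot increase $\mathcal E_\alpha$. It therefore suffices to bound the error of $g_1-b_Q\ell^s$.

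On a good leaf, $r\le\alpha N_Q\le r(1+\alpha)$. For small $\tau$, (A.2) and Chebyshev's inequality give

$$
\Pr\{|g_1(x)-\theta_\alpha(x)|>r^{-1/4}\tau\}\le Cr^{-1/2}.
$$

With (A.6) and the Cauchy–Schwarz inequality, this yields $E|g_1(x)-\theta_\alpha(x)|^j\le Cr^{-1/4}\tau^j$ for $j=1$ and $j=\gamma+1$.

On a bad leaf, (A.6) gives $E|g_1-b_Q\ell^s-\theta_\alpha|\le C\tau\Omega_Q^{a'}$ and

$$
E(g_1-b_Q\ell^s-\theta_\alpha)_+^{\gamma+1}\le C(\tau\Omega_Q^a)^{\gamma+1}\exp(-c\Omega_Q^{a'-a})\le C\tau^{\gamma+1}.
$$

The bad leaves lie in $\{\Omega>cr\}$, and $\int_{\{\Omega>cr\}}\Omega^{a'}\le Cr^{a'-1}$ by Lemma 1 (i). Therefore, uniformly over $\mathcal P$,

$$
E\,\mathcal E_\alpha(g)\le C(r^{-1/4}+r^{a'-1})+o(1)\qquad\text{as }\tau\to0.
$$

Fix $r$ so that the right side is below $\eta/3$ for small $\tau$.

**Step 5: Expected size.** Suppose that a cube $P$ of side $\rho\ge\ell$ belongs to the fragment of $M_i$. By (A.5), $i\le N_P$ and $\min_P(M_i-\theta_0)\le\rho^2\Omega_P$. By Lemma 1 (iii), the expected number of such indices is at most

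$$
r+Cr\left(\frac{\rho^2\Omega_P}{\tau w_P}\right)^\gamma\le r+Cr\left(\frac{\rho^2}{\tau}\right)^\gamma(r^\gamma+\Omega_P^a).
$$

Here we used $\gamma(1-a)=a$. The sum of $\Omega_P^a$ over the cubes of side $\rho$ is at most $C\rho^{-d}\int\Omega^a\le C\rho^{-d}$. Since $2\gamma<d$, the sum over dyadic $\rho\ge\ell$ is geometric. The expected total size is thus at most

$$
Cr^{1+\gamma}\left(\ell^{-d}+\tau^{-\gamma}\ell^{2\gamma-d}\right)\le C_\eta\tau^{-\kappa}.
$$

Also, $\sum_Qb_Q\le Cr\ell^{-d}\le C_\eta\tau^{-\kappa}$. By Markov's inequality, some realization has both error and size at most three times their expectations. Enlarging $C_\eta$ completes the proof. ∎

### A.3. Risk of the sieve regression quantile

**Lemma 3.** *Suppose that $\mathcal E_\alpha(g^*)\le\eta$ for some $g^*\in\mathcal G(H)$, and put $\xi=\eta+H/(n\alpha)$. Then*

$$
E\|\hat\theta_{\alpha,H}-\theta_\alpha\|_1\le C\tau(\xi+\sqrt\xi).
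$$

*Proof.* We use the exponential moment method for empirical risk minimization (see Zhang, 2006). For $g\in\mathcal G(H)$, write $\Delta=g(X)-\theta_\alpha(X)\in[-2,2]$. The excess check loss is

$$
W_g=\int_0^\Delta\left(\mathbb I\{Y\le\theta_\alpha(X)+u\}-\alpha\right)du.
$$

Let $\zeta(u)=\min(u,u^2)$.

**Step 1: Truncation.** Conditionally on $X$, we find $\tilde W\le W_g$ such that

$$
|\tilde W|\le C\tau,\qquad E\tilde W\ge c\alpha\tau\zeta(|\Delta|/\tau),\qquad E\tilde W^2\le C\tau E\tilde W.\tag{A.7}
$$

Let $A\ge1$ be a constant to be chosen. If $\Delta\le A\tau$, take $\tilde W=W_g$. The bound on the mean follows from (A.2). For $\Delta<0$,

$$
W_g=\alpha|\Delta|-\min\{|\Delta|,(\theta_\alpha-Y)_+\}.
$$

Since $\alpha\le\tau$ and $(\theta_\alpha-Y)_+\le C_0\tau$, we have $|W_g|\le C\tau$ and

$$
EW_g^2\le2\alpha^2\Delta^2+2\alpha\min(\Delta^2,C_0^2\tau^2)\le C\alpha\tau^2\zeta(|\Delta|/\tau).
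$$

For $0\le\Delta\le A\tau$, we have $|W_g|\le A\tau$, and (A.1) gives $EW_g^2\le C\alpha\Delta^2$. In both cases, (A.7) follows.

If $\Delta>A\tau$, take

$$
\tilde W=\tfrac12A\tau\,\mathbb I\{Y\le\theta_\alpha+\Delta/2\}-\alpha\Delta\le W_g.
$$

By (A.1) and $\gamma\ge1$, the event in the indicator has probability $q\ge c_1\Delta^\gamma\ge c_1\alpha\Delta/\tau$. Choose $A=\max(1,4/c_1)$, so that $\alpha\Delta\le A\tau q/4$. Then $|\tilde W|\le A\tau/2$, $E\tilde W\ge A\tau q/4\ge\alpha\Delta$, and $E\tilde W^2\le C\tau^2q$. This proves (A.7).

**Step 2: Union bound.** Put $Z(g)=\int_{\mathbb C}\zeta(|g-\theta_\alpha|/\tau)dx$. We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. For a small constant $c_2$, (A.7) and Assumption D therefore give

$$
E\exp(-c_2W_g/\tau)\le\exp\{-c\alpha Z(g)\}.
$$

By independence and Jensen's inequality,

$$
E\max_{g\in\mathcal G(H)}\left\{cn\alpha Z(g)-\frac{c_2}{\tau}\sum_iW_{g,i}\right\}\le\log|\mathcal G(H)|\le CH.
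$$

The estimator has empirical loss no larger than that of $g^*$. By (A.1), $E[W_g|X]\le C(\alpha|\Delta|+\Delta_+^{\gamma+1})$, so $EW_{g^*}\le C\alpha\tau\eta$. Hence $EZ(\hat\theta_{\alpha,H})\le C\xi$. The result follows from $u\le\zeta(u)+\sqrt{\zeta(u)}$ and the Cauchy–Schwarz inequality. ∎

### A.4. A least favorable family

**Lemma 4.** *Let $\Lambda\ge\Lambda_0$. For all small $t>0$, there are a partition of $\mathbb C$ into congruent boxes $R$ and models $P_\sigma\in\mathcal P$, indexed by binary vectors $\sigma=(\sigma_R)$, with the following properties.*

*(i) The boundary under $P_\sigma$ is a constant not depending on $\sigma$, minus $\sum_R\sigma_R\Delta_R$. Each $\Delta_R\ge0$ is supported in $R$ and equals $c_*t$ on a sub-box of volume $4^{-d}|R|$, where $c_*>0$ depends only on $d$. Also, $\int_R|\nabla\Delta_R|\ge c\sqrt t\,|R|$.*

*(ii) If $\sigma$ and $\sigma'$ differ in one coordinate, the total variation distance between the corresponding laws of $(Y,X)$ is at most $Ct^{\gamma+\underline\kappa}$.*

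*Proof.* **Step 1: Construction.** Let $k=\min(\lfloor2\gamma\rfloor,d)\ge1$, $N=2d+1$, and $\lambda=1/(32d)$. Write $x=(x',x'')$ with $x'\in\mathbb R^k$; the second block is absent if $k=d$. Choose reciprocals of integers $h\asymp t^{1/2}$ and $\ell\asymp t^{1/s}$ such that $t/h^2$ and $t/\ell^s$ are below a small constant. The boxes have $k$ sides of length $h$ and $d-k$ sides of length $\ell$. Their centers are denoted by $x_R$.

Fix a smooth $\varphi:\mathbb R^d\to[0,\pi/N]$, supported in $[-1/4,1/4]^d$ and equal to $\pi/N$ on $[-1/8,1/8]^d$. Put

$$
\varphi_R(z,x'')=\varphi\left(\frac{z-x_R'}{h},\frac{x''-x_R''}{\ell}\right),\qquad\omega_\sigma=\sum_R\sigma_R\varphi_R.
$$

Let $X$, $Z$, $J$ and $V$ be independent. The first three are uniform on $\mathbb C$, $[-1,2]^k$ and $\{1,\ldots,N\}$, respectively. If $\gamma=k/2$, set $V=0$. Otherwise, let $V$ have density proportional to $v^{\gamma-k/2-1}$ on $(0,1/2)$. Define

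$$
M(x)=\lambda|x'-Z|^2+V+t\cos\left(\frac{2\pi J}{N}+\omega_\sigma(Z,x'')\,\mathbb I\{V\le t\}\right).\tag{A.8}
$$

The phase varies on the fine scale $h$ only through $Z$. As a function of $x$, the last term therefore has Hölder norm at most $Ct\ell^{-s}\le1/4$. Thus $M\in\mathcal H$.

**Step 2: The boundary.** Since $N$ is odd, for $0\le\omega\le\pi/N$ we have

$$
\min_j\cos(2\pi j/N+\omega)=-\cos(\pi/N-\omega).
$$

It follows that $\theta_0=-t\cos(\pi/N)-\max_R\sigma_R\Delta_R$, where

$$
\Delta_R(x)=\max_z\left\{t\cos\left(\frac\pi N-\varphi_R(z,x'')\right)-t\cos\frac\pi N-\lambda|x'-z|^2\right\}.
$$

Put $c_*=1-\cos(\pi/N)$. Taking $z=x'$ shows that $\Delta_R\ge0$, and that it attains its upper bound $c_*t$ on the central sub-box. Since $\lambda h^2/16\ge t$, it vanishes outside the interior of $R$. The maximum over $R$ is therefore a sum.

On each line in the first coordinate direction through the central sub-box, $\Delta_R$ rises from 0 to $c_*t$. Hence $\int_R|\nabla\Delta_R|\ge c(t/h)|R|$. This proves (i).

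**Step 3: Assumption F.** Fix $x$ and put

$$
S_j(z)=\lambda|x'-z|^2+t\cos(2\pi j/N+\omega_\sigma(z,x'')).
$$

Let $S_j^0$ be the same function with $\omega_\sigma=0$. Each of these functions has Hessian between $\lambda I$ and $3\lambda I$, and a minimizer within $C\sqrt t$ of $x'$. Their minimum values lie in $[\theta_0(x),\theta_0(x)+2t]$. The smallest minimum of the $S_j$ is $\theta_0(x)$.

In polar coordinates around a minimizer, the level set at height $v$ above the minimum has radius of order $v^{1/2}$. The derivative of this radius in $v$ is of order $v^{-1/2}$. So the density of $S_j(Z)$ or $S_j^0(Z)$, at height $v\le c$ above its minimum, is of exact order $v^{k/2-1}$.

Adding $V$ changes this order to $v^{\gamma-1}$, by the beta integral. The density of $M(x)$ is at most the sum of the densities of $S_J(Z)+V$ and $S_J^0(Z)+V$. Since $\gamma\ge1$, we obtain $f(\theta_0(x)+v|x)\le Cv^{\gamma-1}$ for $v\le c$.

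For the lower bound, the lowest $S_j$ suffices if $V=0$. Otherwise, for $v\le10t$, use the lowest $S_j$ and restrict the convolution to $V\le v/10$. For $10t<v\le c$, use any $S_j^0$ and restrict it to $v/10<V<v/2$. Each case gives a contribution of at least $cv^{\gamma-1}$. The constants in this step do not depend on $t$, $x$, $\sigma$ or $\Lambda$, and they determine $\Lambda_0$.

**Step 4: Total variation.** Let $\sigma$ and $\sigma'$ differ only at $R$. The conditional laws given $X=x$ agree unless $x''$ lies in the projection of $R$. In that case, they differ only through the event

$$
\{V\le t,\ Z\in x_R'+h[-1/4,1/4]^k\},
$$

which has probability of order $t^\gamma$.

Write $Z=x_R'+hw$, $\rho=|x'-x_R'|>0$, and $e=(x_R'-x')/\rho$. Then

$$
\lambda|x'-Z|^2=\lambda\rho^2+2\lambda\rho h\,\Sigma(w),\qquad\Sigma(w)=e\cdot w+\frac{h|w|^2}{2\rho}.
$$

Put $a_{j1}(w)=\cos\{2\pi j/N+\varphi_R(x_R'+hw,x'')\}$ and $a_{j0}=\cos(2\pi j/N)$. Fix a smooth, compactly supported $\psi$ equal to 1 on $[-1/4,1/4]^k$. For smooth $g$ with $|g|\le1$, define

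$$
G(\xi)=\frac1N\sum_{j=1}^N\int\left\{g(\Sigma+\xi a_{j1})-g(\Sigma+\xi a_{j0})\right\}\psi\,dw.
$$

Condition on $V$ and use the invariance of total variation under affine maps. The distance between the two conditional laws is at most

$$
Ct^\gamma\sup_g|G(\xi_0)|,\qquad\xi_0=\frac{t}{2\lambda\rho h}\le\frac{Ch}{\rho}.
$$

For $l<N$, the average $N^{-1}\sum_j\cos^l(2\pi j/N+\omega)$ does not depend on $\omega$, because $\cos^l$ is a trigonometric polynomial of degree below $N$. Therefore

$$
G^{(l)}(0)=0,\qquad l=0,\ldots,N-1.
$$

Suppose that $\rho\ge C_1h$ for a large constant $C_1$, and let $0\le\xi\le\xi_0$. On the support of $\psi$, each function $\Sigma+\xi a_{ji}$ has derivative at least $1/2$ in direction $e$. Its derivatives of orders $1,\ldots,N+1$ are bounded. Now $G^{(N)}(\xi)$ is a combination of the integrals

$$
\int g^{(N)}(\Sigma+\xi a_{ji})\,a_{ji}^N\,\psi\,dw.
$$

Integrating by parts $N$ times in direction $e$ bounds each of them by $C\|g\|_\infty\le C$. Taylor's theorem gives $|G(\xi_0)|\le C(h/\rho)^N$. For $\rho<C_1h$, we use $|G|\le C$.

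Since $N>k$, the integral of $\min\{1,(h/\rho)^N\}$ over $x'\in\mathbb R^k$ is at most $Ch^k$. The distance between the joint laws is thus at most $Ct^\gamma h^k\ell^{d-k}\le Ct^{\gamma+\underline\kappa}$. ∎

### A.5. Proofs of the theorems

**Proof of Theorem 1 (i).** We first control $\hat\gamma$. Except with probability $Ce^{-c\sqrt n}$, at least $c\sqrt n$ observations enter $R_n$. Their responses are within $C\beta^2$ of the values $M_i(0)$, which are iid with law $F(\cdot|0)$ given the covariates.

By (A.1) and Chernoff's inequality, the following hold except with probability $Ce^{-cn^{1/4}}$. The empirical $\beta$-quantile of $M_i(0)-\theta_0(0)$ lies between $c_3\beta^{1/\gamma}$ and $C\beta^{1/\gamma}$, and the minimum is below $c_3\beta^{1/\gamma}/2$. Since $\beta^2=o(\beta^{1/\gamma})$, we then have $R_n\asymp\beta^{1/\gamma}$, and hence

$$
|\hat\gamma-\gamma|\le C/\log n.
$$

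The exceptional event contributes negligibly to both risks, because $|\hat\theta_0|\le1$ and $|\widehat{\nabla\theta}_0|\le C\sqrt n$.

Condition on a first half-sample outside this event. The exponents in $\epsilon_n$ and $\epsilon_n^\gamma$ are Lipschitz in $\gamma$. The chosen tuning parameters therefore satisfy $\tau\asymp\hat\epsilon\asymp\epsilon_n$ and $H=n\alpha\asymp\epsilon_n^{-\kappa}$.

Apply Lemma 2 with $\eta=1$ at the level $\alpha'=(C\epsilon_n)^\gamma$, where $C$ is large enough for the budget $H$ to suffice. Both $\theta_\alpha$ and $\theta_{\alpha'}$ are uniformly within $C\epsilon_n$ of $\theta_0$. The resulting $g^*$ thus satisfies $\mathcal E_\alpha(g^*)\le C$. Lemma 3, applied to the second half-sample, and (A.2) give the bound for $\hat\theta_0$.

On every line parallel to the $j$-th axis, $\partial_j\theta_0$ is the sum of a bounded monotone function and a linear function. It therefore has total variation at most $C$. Difference quotients of $\theta_0$ with step $h$ consequently have $L^1$ error at most $Ch$. The gradient risk is at most $C(h+\epsilon_n/h)$, and $h\asymp\sqrt{\epsilon_n}$. ∎

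**Proof of Theorem 1 (ii).** We use Assouad's argument (see Tsybakov, 2009). Suppose that a target $T_\sigma$ satisfies $\int_R|T_\sigma-T_{\sigma'}|\ge b|R|$ whenever $\sigma$ and $\sigma'$ differ only at $R$. By Lemma 4 (ii), samples from these two models can be coupled to agree with probability at least $(1-Ct^{\gamma+\underline\kappa})^n$. Apply the triangle inequality on that event, average over $\sigma$, and sum over $R$. For every estimator $T$,

$$
\max_\sigma E_\sigma\|T-T_\sigma\|_1\ge\frac b2\left(1-Ct^{\gamma+\underline\kappa}\right)^n.\tag{A.9}
$$

Take $t=\underline\epsilon_n$. Lemma 4 (i) permits $b=ct$ for the boundary and $b=c\sqrt t$ for its gradient. ∎

**Proof of Theorem 2.** Let $X$ be uniform, and let $V$ have density proportional to $v^{\gamma-1}$ on $(0,1/2)$. The three models below belong to $\mathcal P$, after enlarging $\Lambda_0$ if necessary.

First, take $M(x)=S(x_1-a)/4+V$, where $S$ is an independent symmetric sign and $a=\delta_n/2$. The boundary is $-|x_1-a|/4$. By scaling, its $L^1$ distance from polynomials of fixed degree is at least $c'\delta_n^{d+1}$ on each of the $\delta_n^{1-d}$ cubes that meet the kink. So the maximal risk is at least $c'\delta_n^2$.

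Second, compare the constant curves $M=V$ and $M=V-(t-V)_+$, where $t=c\min\{1,(n\delta_n^d)^{-1/\gamma}\}$. Their boundaries differ by $t$. Under the natural coupling, the observations used on any given cube agree with probability at least $1-Cn\delta_n^dt^\gamma\ge1/2$. Summing over cubes shows that the maximal risk is at least $t/4$.

Finally, $\max(\delta_n^2,t)\ge cn^{-2/(2\gamma+d)}$. ∎

**Proof of Theorem 3.** In (i), $H_n\tau_n^\kappa\to\infty$ and $H_n/(n\alpha_n)\to0$. For each fixed $\eta>0$, Lemmas 2 and 3 bound the limit superior of the maximal risk divided by $\tau_n$ by $C(\eta+\sqrt\eta)$. Let $\eta\to0$.

In (ii), $\tau_n=O(\epsilon_n)$. The upper bound follows by using $\hat\theta_0$, Theorem 1 (i) and (A.2). For the lower bound, take $t$ to be a fixed multiple of $\epsilon_n$ with $c_*t\ge2C_0\tau_n$. If $\sigma$ and $\sigma'$ differ only at $R$, then by (A.2) their $\alpha_n$-quantiles differ by at least $c_*t/2$ on the central sub-box of $R$. Since $\underline\kappa=\kappa$ under (3.1), inequality (A.9) gives a lower bound of order $\epsilon_n$.

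If $n\alpha_n\tau_n^\kappa$ does not diverge, the same argument applies along a subsequence on which it is bounded. This proves the final assertion. ∎

**Proof of Theorem 4.** By (A.2), the first integrand is at most $D(x,C_0\tau)$, so Lemma 1 (ii) bounds the first term. The second term is bounded by (A.4), whose proof holds for all $s\ge2$ and $\gamma\ge1$. ∎
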